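\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dR}{\mathbf{R}}
\newcommand{\dZ}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tP}{{}^T\!P}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vn}{\tilde v_{n,r}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sharp error bounds for Markov games with frequent actions
and incomplete information on one side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite zero-sum Markov games in which both players affect the
transitions, actions are public, and only the maximizer sees the state.
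Cardaliaguet, Rainer, Rosenberg and Vieille proved that, for a fixed discount
rate $r$, the value converges as the number $n$ of stages per unit of time
grows. We determine the worst-case error of this approximation, in each
direction and up to absolute constants, over games with $d\geq 5$ states and
normalized payoffs and transition rates, for $r\leq 1$ and $n$ above an
absolute constant. The value can fall short of its limit by
$\min\{1,\sqrt{d/(nr^{3/2})}\}$ and can exceed it by
$\min\{1,\sqrt{\log(d/r)/(nr)}\}$, but by no more. In particular, when $r$
varies with $n$, the error vanishes in every such game if and only if
$nr^{3/2}\to\infty$.
\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A15, 60J27

\section{Introduction}

Since Abreu, Milgrom and Pearce (1991), it has been understood that patience
and frequency of play are distinct features of a dynamic game, although both
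push the discount factor to one. For zero-sum games in which one player
privately observes a Markov chain, patient players were studied by Renault
(2006), and frequent play by Cardaliaguet, Rainer, Rosenberg and Vieille
(2013), hereafter CRRV. In the latter paper, the chain runs in continuous
time, payoffs are discounted at a rate $r>0$, and the players move $n$ times
per unit of time. CRRV prove that the value $\vn$ has a limit $v_r$ as
$n\to\infty$, even when transitions are endogenous, and identify this limit
through a Hamilton-Jacobi equation. Gensbittel (2019) shows that $v_r$ is the
value of a game played in continuous time. Ashkenazi-Golan, Rainer and Solan
(2020) compute it for two states and exogenous transitions.

We ask how large $n$ must be, given the patience of the players and the
number $d$ of states, for $v_r$ to be close to $\vn$. Estimates are available
in simpler models. When the state never changes, the error term is that of
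Aumann and Maschler (1995). Its square-root order is optimal by Zamir (1972),
and its dependence on $d$ is $\sqrt{\log d}$ by Neyman (2013b). When
transitions are exogenous, the proof of CRRV gives $\vn-v_r\leq Cd/\sqrt n$
for all $r\leq 1$. When transitions are endogenous but both players see the
state, as in Neyman (2013a), the argument of Sorin (2018) gives an error
$O(1/(nr))$. Novikov (2024) shows that, with a hidden state, the patient
limits in discrete and in continuous time may differ. For the endogenous model
of CRRV we know of no earlier error bound, even for a fixed $r$.

We answer the question for this model, with normalized payoffs and rates and
$r\leq 1$. We prove that
\[
-C\sqrt{\frac{d}{nr^{3/2}}}\;\leq\;\vn-v_r\;\leq\;
C\sqrt{\frac{\log(d/r)}{nr}}
\]
for an absolute constant $C$, whatever the finite action sets. For each
$d\geq 5$, we construct two games which attain these bounds (truncated at one)
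up to an absolute factor, for all $r\leq1$ and all $n$ above an absolute
constant. Thus the limit value is reliable as long as the horizon $1/r$ is
small compared with $n^{2/3}$, and in general no longer. With an observed
state, any horizon small compared with $n$ will do.

The exponent $2/3$ comes from a leak of information that is absent from the
limit game. An informed player who must react to a change of state reveals
\emph{when} the change took place, and therefore which actions caused it. In
continuous time, an arbitrarily short delay conceals these actions. In
discrete time it does not, and the small leaks add up.

The idea that the timing of delayed events carries information is familiar
from Anantharam and Verd\'u (1996). Our second example exploits the
logarithmic factor in the filtering error of a slowly moving chain, see
Khasminskii and Zeitouni (1996). For the general bounds, we regularize the
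value, as is customary for error estimates since Crandall and Lions (1984),
but we do so in the space of vector payoffs, in the spirit of the duality of
De Meyer (1996). We control the use of information by means of the entropy, as
in Neyman (2013b), with a second-order term similar to those of Cesa-Bianchi,
Mansour and Stoltz (2007). The new ingredient is a regularization whose
strength is adjusted to the payoff at stake in each transition. Games with
incomplete information on both sides are not treated here.

Section \ref{sec:model} contains the model, the statements and a verification
result. The two examples are analyzed in Section \ref{sec:ex}, and the general
bounds are proved in Section \ref{sec:proof}. Two elementary computations are
left to the appendix.

\section{Model and main results}\label{sec:model}

\subsection{Model}

The model is that of Section 5 in CRRV. A game consists of a set $S$ of
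$d\geq 2$ states, finite action sets $A$ and $B$, a payoff function
$g:S\times A\times B\to\dR$ and, for each pair of actions, a generator
$R(a,b)=(R(s,s';a,b))_{s,s'\in S}$. Both $g$ and $R$ are extended
multilinearly to probability distributions. The game is \emph{normalized} if
\[
|g(s,a,b)|\leq 1\quad\mbox{and}\quad \sum_{s'\neq s}R(s,s';a,b)\leq 2
\qquad\mbox{for all } s,a,b .
\]

Let an integer $n\geq1$, a discount rate $r\in(0,1]$ and a prior
$p\in\Delta(S)$ be given. We set
\[
h=1/n,\qquad \lambda=1-e^{-rh},\qquad P_h(a,b)=e^{hR(a,b)} .
\]
The state $s_0$ has law $p$. In stage $k\geq 0$, player 1 is told $s_k$, the
players simultaneously choose $a_k$ and $b_k$, these actions are announced,
and $s_{k+1}$ is drawn from $P_h(s_k,\cdot\,;a_k,b_k)$. Player 2 sees neither
states nor payoffs. Player 1 maximizes, and player 2 minimizes, the
expectation of $\sum_k\lambda(1-\lambda)^kg(s_k,a_k,b_k)$. We write $\vn(p)$
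for the value. By CRRV (Section 5.3), $\vn$ converges uniformly to a function
$v_r$ as $n\to\infty$.

We will use the dynamic programming principle (CRRV, Section 5.4.1). It states
that $\vn=\Psi\vn$, where
\begin{equation}\label{dpp}
\Psi w(p)=\min_{y\in\Delta(B)}\max_{x\in\Delta(A)^S}\sum_{a}\bar x(a)
\Big(\lambda g(p^a,a,y)+(1-\lambda)\sum_b y(b)\,w\big(\tP_h(a,b)p^a\big)\Big),
\end{equation}
$\bar x(a)=\sum_sp_sx_s(a)$, and $p^a=(p_sx_s(a)/\bar x(a))_{s\in S}$ is the
posterior given $a$. Note that $\sum_a\bar x(a)p^a=p$. The operator $\Psi$ is
monotone, and $\Psi(w+t)=\Psi w+(1-\lambda)t$ for a constant $t$. Hence, for a
continuous function $w$,
\begin{equation}\label{compare}
\Psi w\leq w+\lambda t\quad\Longrightarrow\quad \vn\leq w+t .
\end{equation}
One has $rh/2\leq\lambda\leq rh$ and, in a normalized game,
\begin{equation}\label{taylor}
|P_hY-Y-hRY|_\infty\leq 8h^2|Y|_\infty,\qquad |\tP_hp-p|_1\leq 4h
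\end{equation}
for all $Y\in\dR^S$, $p\in\Delta(S)$ and all pairs of actions.

Throughout, $c$ and $C$ denote positive absolute constants, which may change
from line to line. The constants implicit in $O(\cdot)$ are also absolute.

\subsection{Results}

\begin{theorem}\label{th:upper}
For every normalized game with $d$ states, every $n\geq 1$, $r\in(0,1]$ and
$p\in\Delta(S)$, one has
\begin{description}
\item[B1] $\displaystyle v_r(p)-\vn(p)\leq C\sqrt{\frac{d}{nr^{3/2}}}$,
\item[B2] $\displaystyle \vn(p)-v_r(p)\leq C\sqrt{\frac{\log(d/r)}{nr}}$.
\end{description}
\end{theorem}

Neither bound can be improved, in any of the three parameters.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $n_0$ such that the following hold.
\begin{description}
\item[E1] For each $d\geq 5$, there are a normalized game with $d$ states and
a prior $p$ such that, for all $r\in(0,1]$ and $n\geq 1$,
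\[
v_r(p)=0\quad\mbox{and}\quad
\vn(p)\leq -c\min\Big\{1,\sqrt{\frac{d}{nr^{3/2}}}\Big\}.
\]
\item[E2] For each $d\geq 4$, there are a normalized game with $d$ states and
a prior $p$ such that, for all $r\in(0,1]$ and $n\geq n_0$,
\[
v_r(p)=0\quad\mbox{and}\quad
\vn(p)\geq c\min\Big\{1,\sqrt{\frac{\log(d/r)}{nr}}\Big\}.
\]
\end{description}
\end{theorem}

The games in Theorem \ref{th:lower} depend neither on $n$ nor on $r$. The next
statement is therefore immediate.

\begin{corollary}
Let $(r_n)$ be a sequence in $(0,1]$. Then
$\|\tilde v_{n,r_n}-v_{r_n}\|_\infty\to0$ in every normalized game if and only
if $nr_n^{3/2}\to\infty$. The condition is already necessary in one fixed game
with five states and four actions per player.
\end{corollary}

Two comparisons help to place these results.
\begin{itemize}
\item[(i)] The loss in \textbf{E1} requires endogenous transitions. With
exogenous transitions, $v_r(p)=\E\int_0^\infty re^{-rt}u(p_t)dt$, where $u$ is
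the value of the one-shot non-revealing game and $(p_t)$ is an optimal belief
process (CRRV, Theorem 1). Given $o\in[0,h)$, the splitting construction in
Section 4.1 of CRRV lets player 1 secure $\E[u(\tP_{h-o}\,p_{(k-1)h+o})]$ in
each stage $k\geq1$. Since $u$ is Lipschitz, averaging over $o$ with density
$re^{-ro}/\lambda$ gives $\vn\geq v_r-C/n$ for all $r\leq1$.
\item[(ii)] The rates are not caused by multiple transitions within a stage.
By \eqref{compare} and \eqref{taylor}, replacing $P_h$ with $I+hR$ (for
$n\geq2$) changes the value by $O(1/(nr))$. This is at most of the order of
the square of either bound.
\end{itemize}

We close this section with a verification result, which serves for both
theorems. In the next definition, the square of a vector is taken coordinate
by coordinate.

\begin{definition}\label{def:super}
Let $\theta\in(0,\frac12]$ and $\eta\geq0$. A function $w:\Delta(S)\to\dR$ is
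a {\rm $(\theta,\eta)$-supersolution} if, for each $p\in\Delta(S)$, there are
$\xi\in[-2,2]^S$ and $y\in\Delta(B)$ such that
\begin{itemize}
\item[(a)] $w(p')\leq\la p',\xi\ra$ for all $p'\in\Delta(S)$, with equality at
$p'=p$;
\item[(b)] for each $a\in A$, the vector
$f_a:=R(a,y)\xi+r\big(g(\cdot,a,y)-\xi\big)$ satisfies
\[
\Big\la p,\;f_a+\frac{\theta}{36}f_a^2\Big\ra\leq r\eta .
\]
\end{itemize}
\end{definition}

By (a), such a function is concave and Lipschitz. For $\theta=\eta=0$,
condition (b) would be the first-order inequality $rw(p)+H(p,\xi)\geq0$ in the
Hamilton-Jacobi equation of CRRV. The quadratic term is a reserve. It pays for
the correlation that player 1 can create, within a stage, between his action
and the state.

\begin{proposition}\label{prop:verif}
If $w$ is a $(\theta,\eta)$-supersolution of a normalized game, then for every
$n\geq1$,
\[
\vn\leq w+2\eta+C\Big(\theta+\frac{\log(d/r)}{\theta nr}\Big).
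\]
\end{proposition}

\begin{proof}
Set $L=\log(d/r)\geq\log2$, $\sigma=r/d$ and $\kappa=36h/\theta$. Let
$\mathcal E(p)$ be the function $-\sum_s(p_s+\sigma)\log(p_s+\sigma)$, shifted
by a constant so that its minimum over $\Delta(S)$ is zero. Its partial
derivatives are bounded by $1+L$. Thus $\mathcal E$ is $CL$-Lipschitz for
$|\cdot|_1$, and $0\leq\mathcal E\leq CL$. We apply \eqref{compare} to
$W=w+\kappa\mathcal E$.

Fix $p$, and let $\xi$, $y$ and $f_a$ be as in Definition \ref{def:super}.
Note that $|f_a|_\infty\leq 11$ and $h\leq\kappa$. By (a) and \eqref{taylor},
for every $a\in A$ and $p'\in\Delta(S)$,
\begin{equation}\label{onestep}
\lambda g(p',a,y)+(1-\lambda)\sum_by(b)W\big(\tP_h(a,b)p'\big)
\leq\la p',\xi+hf_a\ra+\kappa\mathcal E(p')+C\kappa Lh .
\end{equation}
For $u,u_0>0$ and $|t|\leq1$, maximizing over $u$ shows that
\[
(u-u_0)t-\big(u\log(u/u_0)-u+u_0\big)\leq u_0(e^t-1-t)\leq u_0t^2 .
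\]
Take $u=p'_s+\sigma$, $u_0=p_s+\sigma$ and $t=hf_a(s)/\kappa=\theta f_a(s)/36$.
Summing over $s$ and multiplying by $\kappa$, we get
\[
h\la p'-p,f_a\ra+\kappa\big(\mathcal E(p')-\mathcal E(p)
-\la\nabla\mathcal E(p),p'-p\ra\big)
\leq\frac{h\theta}{36}\big(\la p,f_a^2\ra+121r\big).
\]
Together with (b), this shows that the right-hand side of \eqref{onestep} is
at most
\[
W(p)+\la\xi+\kappa\nabla\mathcal E(p),\,p'-p\ra
+rh\big(\eta+C\theta+C\kappa L/r\big).
\]
We now take $p'=p^a$ and average with the weights $\bar x(a)$ of \eqref{dpp}.
The linear term disappears, whatever $x$. Hence
$\Psi W\leq W+2\lambda(\eta+C\theta+C\kappa L/r)$. The result follows from
\eqref{compare}, since $W\leq w+C\kappa L$.
\end{proof}

\section{Examples}\label{sec:ex}

This section proves Theorem \ref{th:lower}. In both examples the state is
driven by two independent Poisson clocks of rate 1, and the actions of stage
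$k$ are in force during the time interval $[kh,(k+1)h)$. The transient part of
the state (the password in the first example, the label in the second) is
allowed to keep evolving after absorption, in sight of player 1. This
convention does not affect the value, since play after absorption has no
effect on payoffs.

\subsection{A game in which the informed player loses}

Let $D=\lfloor(d-1)/2\rfloor$, so that $D\geq2$ and $D\geq d/3$. The states
are an absorbing state $\dagger$, called \emph{ruin}, and the pairs
$(\beta,\phi)\in\{0,1\}\times\dZ_D$.\footnote{If $d$ is even, we add an
absorbing state that is never reached.} We call $\beta$ the \emph{secret} and
$\phi$ the \emph{password}. Under the prior $p$, the secret is uniform and
$\phi=0$.

Player 1 chooses a pair $(\alpha,\hat\phi)\in\dZ_D\times\dZ_D$, where
$\hat\phi$ is a \emph{report} of the password. Player 2 chooses a pair
$(\gamma,\hat\beta)\in\dZ_D\times\{0,1\}$, where $\hat\beta$ is a
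\emph{guess} of the secret. The secret never changes, and the transitions are
as follows.
\begin{itemize}
\item When the first clock rings, the password is reset to
$\alpha+\gamma+\beta$ (mod $D$).
\item When the second clock rings, the state moves to $\dagger$ if
$\hat\phi\neq\phi$.
\end{itemize}
The payoff is $-1$ in state $\dagger$. Elsewhere it is
$-(1-2\beta)(1-2\hat\beta)$, that is, $-1$ if the guess is right and $+1$ if
it is wrong. We write $\zeta_k=\alpha_k+\gamma_k$, and $\phi_k$ for the
password at time $kh$. Both players observe $\zeta_k$.

Here is an informal account of the exponent, for $D=2$. About $1/r$ resets
matter. If player 2 can date a reset within $m$ stages, he can compare the new
password with the majority of the $\zeta_k$ over these stages. This yields a
vote on the secret with a bias of order $m^{-1/2}$, and all votes together
give him an advantage of order $(mr)^{-1/2}$. To cancel it, player 1 must
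falsify about $m^{-1/2}/r$ votes, each at a risk of ruin of order $m/n$. The
two losses balance at $m=n\sqrt r$, where both are $n^{-1/2}r^{-3/4}$.

\begin{lemma}\label{lem:limit1}
One has $v_r(p)=0$ for every $r\in(0,1]$.
\end{lemma}

\begin{proof}
Player 2 holds the payoff to at most 0 by guessing uniformly at random.

For the converse, divide the stages into blocks of length
$m=\lceil\sqrt n\,\rceil$. Let player 1 draw the $\alpha_k$ independently and
uniformly, and report $\phi_{jm}$ throughout the block starting at stage $jm$.
Fix a pure strategy of player 2 and a time $T$, and consider the first
$J=\lceil Tn/m\rceil$ blocks. Ruin in a given block requires both clocks to
ring in that block. The probability of ruin during the $J$ blocks is thus at
most $J(mh)^2$, which tends to 0 as $n\to\infty$.

The $\zeta_k$ are i.i.d.\ uniform, and independent of $\beta$ and of the
clocks. Given $\beta$, the past and the $\zeta_l$ of the block starting at
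$jm$, the law of $\phi_{(j+1)m}$ is
\[
e^{-mh}\delta_{\phi_{jm}}+\sum_l\pi_l\,\delta_{\zeta_l+\beta},
\]
where $\pi_l\leq h$ is the probability that the last reset of the block occurs
in stage $l$. For each $i\in\dZ_D$, a variance computation gives
\[
\E\Big|\sum_l\pi_l\Big(\one_{\{\zeta_l+\beta=i\}}-\frac1D\Big)\Big|
\leq h\sqrt{m/D}.
\]
Replacing each $\delta_{\zeta_l+\beta}$ with the uniform law therefore changes
the above law by at most $h\sqrt{Dm}$ in expected total variation. The
modified law does not involve $\beta$. Couple the two processes block by
block. Over the $J$ blocks, the law of $(\beta,(\zeta_k),(\phi_{jm}))$ is then
within $Jh\sqrt{Dm}\to0$ of a law under which $\beta$ is uniform and
independent of the other variables.

The guesses of player 2 are functions of the $\zeta_k$ and of the reports.
Hence the expected payoff in each stage before time $T$ is at least $-o(1)$,
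uniformly over these stages and over the strategies of player 2. It follows
that $v_r(p)\geq-e^{-rT}$ for every $T$.
\end{proof}

We now construct a strategy of player 2, for given $n$ and $r$. Set
\[
m=\lceil n\sqrt r\,\rceil,\qquad \tau=mh,\qquad
J=\Big\lceil\frac1{r\tau}\Big\rceil,\qquad k^*=(J+1)m .
\]
Then $\tau\leq1$, $1/r\leq J\tau\leq2/r$ and $k^*h\leq3/r$. Player 2 draws
each $\gamma_k$ uniformly, independently of the past and of his current guess.
Whatever the strategy of player 1, the $\zeta_k$ are then i.i.d.\ uniform, and
independent of $\beta$ and of the clocks.

Let $N_k(i)$ be the number of stages $l\in[k,k+m)$ with $\zeta_l=i$. Define
the vote
\[
X_k=\one_{\{\phi_{k+m}\neq\phi_k\}}\,
\sgn\big(N_k(\phi_{k+m})-N_k(\phi_{k+m}-1)\big),
\]
where $\sgn(0)=0$. For $\kappa>0$, the votes are aggregated into
\[
\Phi=\frac1m\sum_{o=0}^{m-1}\sin\Big(\kappa\sum_{j=0}^{J-1}X_{o+jm}\Big)
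\in[-1,1].
\]
The law of $(\beta,\Phi)$ does not depend on the strategy of player 1. The
following estimate is proved in the appendix.

\begin{lemma}\label{lem:votes}
There is $\kappa\in(0,\sqrt r/2]$ such that
\[
\Theta:=\E[(1-2\beta)\Phi]\geq
\frac1{256}\min\Big\{1,\sqrt{\frac{D}{nr^{3/2}}}\Big\}.
\]
\end{lemma}

Player 2 does not see the passwords. He computes instead the quantity
$\hat\Phi$ obtained from $\Phi$ by replacing each $\phi_k$ with the report
$\hat\phi_k$. It depends only on the actions of the stages $k<k^*$. Before
stage $k^*$, he guesses uniformly. In each stage $k\geq k^*$, he draws
$\hat\beta_k$ in such a way that $1-2\hat\beta_k$ has mean $\hat\Phi/11$.

\begin{proof}[Proof of \textbf{E1}]
Fix a strategy of player 1, and let $\varrho_k=\prob(s_k=\dagger)$. The
expected payoff in a stage $k<k^*$ is $-\varrho_k\leq0$.

Let $k\geq k^*$. Denote by $M$ the number of stages $l<k^*$ such that
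$s_l\neq\dagger$ and $\hat\phi_l\neq\phi_l$. Such a stage ends in ruin if the
second clock rings and the first does not. This has conditional probability
$e^{-h}(1-e^{-h})\geq h/5$. Since ruin occurs at most once,
\[
\E[M]\leq5n\varrho_k .
\]
Each report enters at most two votes, and changes each of them by at most 2.
On the event $\{s_k\neq\dagger\}$, we thus have
\[
|\hat\Phi-\Phi|\leq\frac{4\kappa M}{m}\leq\frac{2M}{n}.
\]
Consequently,
\[
\E\big[(1-2\beta)\hat\Phi\,\one_{\{s_k\neq\dagger\}}\big]
\geq\Theta-\varrho_k-10\varrho_k ,
\]
and the expected payoff in stage $k$ is at most
\[
-\frac{\Theta-11\varrho_k}{11}-\varrho_k=-\frac{\Theta}{11}.
\]
The stages $k\geq k^*$ have total weight $e^{-rk^*h}\geq e^{-3}$. Hence
$\vn(p)\leq-e^{-3}\Theta/11$, and \textbf{E1} follows from Lemmas
\ref{lem:limit1} and \ref{lem:votes}.
\end{proof}

\subsection{A game in which the informed player gains}

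Let now $D=d-2\geq2$. The states are the \emph{labels} $1,\dots,D$, with
payoff 0, and two absorbing states $\oplus$ and $\ominus$, with payoffs $+1$
and $-1$. As payoffs depend only on the state, we write them $g(s)$. The prior
$p$ is the unit mass at label 1. Player 1 chooses
$a=(a^1,\dots,a^D)\in\{0,1\}^D$, and player 2 chooses a label $b$. At label
$s$, the transitions are as follows.
\begin{itemize}
\item When the first clock rings, $s$ is replaced with one of the $D-1$ other
labels, chosen uniformly.
\item When the second clock rings, the state moves to $\oplus$ if $a^s>a^b$,
and to $\ominus$ if $a^s<a^b$.
\end{itemize}

\begin{lemma}\label{lem:limit2}
One has $v_r(p)\leq0$ for every $r\in(0,1]$.
\end{lemma}

\begin{proof}
Let $w(q)=\la q,g\ra$ and $\xi=g$. Given $q\in\Delta(S)$, take $y(b)$
proportional to $q_b$, or $y$ arbitrary if $q$ charges no label. Then
$f_a(s)=\sum_by(b)(a^s-a^b)$ at a label $s$, and $f_a$ vanishes at $\oplus$
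and $\ominus$. Thus $\la q,f_a\ra=0$ and $|f_a|_\infty\leq1$, so that $w$ is a
$(\theta,\theta/r)$-supersolution for every $\theta\in(0,\frac12]$. Apply
Proposition \ref{prop:verif}, let $n\to\infty$, and then let $\theta\to0$.
\end{proof}

In the discrete game, player 1 will slightly favor the coordinate of the
current label. Player 2 can then postpone an unfavorable absorption only by
tracking the label, and the bias is too small for him to do so well enough.

Let $\ell_0$ be a large integer, and assume $n\geq n_0:=2\ell_0$. Set
\[
\ell=\max\Big\{\ell_0,\Big\lceil\frac{nr}4\Big\rceil\Big\},\qquad
\tau=\ell h\in\Big[\frac r4,\frac12\Big],\qquad
\mu=\min\Big\{\frac12,\sqrt{\frac1{3\ell}\log\frac{D-1}{\tau}}\Big\}.
\]
Since $(D-1)/\tau\geq2$, we can fix the absolute constant $\ell_0$ so that
$\mu\ell\geq256$ always holds. If $\ell=\ell_0$, then $\mu\geq256/\ell_0$.
Otherwise $\ell\leq nr/2$, and $(D-1)/\tau\geq D/r\geq\sqrt{d/r}$. In both
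cases,
\begin{equation}\label{mu}
\mu\geq c\min\Big\{1,\sqrt{\frac{\log(d/r)}{nr}}\Big\}.
\end{equation}

At label $s$, player 1 draws the coordinates of his action independently. The
coordinate $a^s$ equals 1 with probability $(1+\mu)/2$, and the others are
uniform. We denote this law by $\nu_s$. Fix a pure strategy of player 2, and
set
\[
\pi_k=\prob(s_k\mbox{ is a label}),\qquad
e_k=\prob(s_k\mbox{ is a label and }b_k\neq s_k).
\]

\begin{lemma}\label{lem:track}
For every $k\geq\ell$, one has $e_k\geq\frac{\tau}{4}\,\pi_{k-\ell}$.
\end{lemma}

\begin{proof}
We condition on the play up to time $(k-\ell)h$, before the actions of stage
$k-\ell$ are drawn, and assume that $s_{k-\ell}$ is a label $i$. Then $b_k$ is
a function of $(a_{k-\ell},\dots,a_{k-1})$. Let $Q_i$ be the law of these
actions given that the label does not move between times $(k-\ell)h$ and $kh$,
an event of probability $e^{-\tau}$. For $j\neq i$, let $Q_j$ be their law
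given that the label moves exactly once, to $j$. This event has probability
$\tau e^{-\tau}/(D-1)$.

For $j\neq i$, one has
\[
\sum_a\frac{\nu_j(a)^2}{\nu_i(a)}=\frac{1+\mu^2}{1-\mu^2}\leq e^{3\mu^2}.
\]
Now $Q_i=\nu_i^{\otimes\ell}$, and $Q_j$ is a mixture of products whose
factors are $\nu_i$ or $\nu_j$. By convexity,
\[
\E_{Q_i}\big[(dQ_j/dQ_i)^2\big]\leq e^{3\mu^2\ell}\leq\frac{D-1}{\tau}.
\]
Set $z=Q_i(b_k\neq i)$. Two applications of the Cauchy-Schwarz inequality give
\[
\frac1{D-1}\sum_{j\neq i}Q_j(b_k=j)\leq
\frac1{D-1}\sum_{j\neq i}\sqrt{\frac{D-1}{\tau}\,Q_i(b_k=j)}
\leq\sqrt{\frac z\tau}.
\]
The probability that $b_k$ differs from the label at time $kh$ is therefore at
least
\[
e^{-\tau}\Big(z+\tau\big(1-\sqrt{z/\tau}\,\big)\Big)
\geq\frac34\,\tau e^{-\tau}.
\]
Independently of labels and actions, the second clock stays silent between
times $(k-\ell)h$ and $kh$ with probability $e^{-\tau}$. The claim follows,
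since $\frac34e^{-2\tau}\geq\frac14$.
\end{proof}

\begin{proof}[Proof of \textbf{E2}]
Let $\delta=1-\lambda$, $\Pi=h\sum_k\delta^k\pi_k$ and
$\Sigma=h\sum_k\delta^ke_k$. Since $\delta^\ell\geq e^{-1/2}$, Lemma
\ref{lem:track} gives $\Sigma\geq\tau\Pi/8$. Hence
\begin{equation}\label{PiSigma}
r\Pi\leq32\,\Sigma\quad\mbox{and}\quad
8h\Pi\leq\frac{64}{\ell}\,\Sigma\leq\frac\mu4\,\Sigma .
\end{equation}
Under $\nu_s$, the mean of $a^s-a^b$ is $\frac\mu2\one_{\{b\neq s\}}$. By
\eqref{taylor},
\[
\E[g(s_{k+1})-g(s_k)]\geq\frac\mu2he_k-8h^2\pi_k,\qquad
\pi_k-\pi_{k+1}\leq he_k+8h^2\pi_k .
\]
The second inequality and \eqref{PiSigma} yield
\[
1=\sum_k\big(\delta^k\pi_k-\delta^{k+1}\pi_{k+1}\big)
\leq r\Pi+\Sigma+8h\Pi\leq34\,\Sigma .
\]
As $g(s_0)=0$, a summation by parts and the first inequality show that the
payoff is
\[
\sum_k\delta^{k+1}\,\E[g(s_{k+1})-g(s_k)]
\geq\delta\Big(\frac\mu2\Sigma-8h\Pi\Big)
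\geq\frac{\delta\mu}{4}\,\Sigma\geq\frac{\mu}{136\,e}.
\]
With \eqref{mu}, this proves the lower bound on $\vn(p)$. In particular
$v_r(p)\geq0$, so that $v_r(p)=0$ by Lemma \ref{lem:limit2}.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{sec:proof}

Proposition \ref{prop:verif} leads from supersolutions to discrete games. The
next result goes in the opposite direction. We prove it in Steps 1 to 3, and
combine the two in Step 4.

\begin{proposition}\label{prop:reg}
Consider a normalized game. Let $\theta\in(0,\frac12]$ and
$\ep=72/(\theta n\sqrt r)$, and assume that $\ep d\leq1/8$. Then, with
$\eta=C(\theta+\ep d/r)$, there is a $(\theta,\eta)$-supersolution $w$ such
that $w\leq\vn+\eta$.
\end{proposition}

\subsection{Step 1: a transformation of vector payoffs}

With each strategy of player 2, associate the vector $Y\in[-1,1]^S$ such that
$Y_s$ is the best payoff of player 1 against it when $s_0=s$. Let $K$ be the
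closure of the set of these vectors, and set
\[
V(q)=\min_{Y\in K}\la q,Y\ra,\qquad q\in\dR_+^S .
\]
Since player 1 is told $s_0$, $V$ is the positively homogeneous extension of
$\vn$.

Let $\rho=\sqrt r$, and define
\[
\psi(t)=t-\frac\theta2t^2,\qquad \chi(t)=|t|-\rho\log(1+|t|/\rho).
\]
The function $\chi$ is of class $C^2$, with $0\leq\chi(t)\leq|t|$,
$|\chi'|\leq1$ and $\chi''(t)=\rho/(|t|+\rho)^2$. We write
\[
\mathcal B(t,u)=\chi(t+u)-\chi(t)-\chi'(t)u\geq0 .
\]
We will need the following inequality, proved in the appendix.

\begin{lemma}\label{lem:chi}
If $|t|\leq2$ and $0\leq\nu\leq\rho/24$, then for every $u\in\dR$,
\[
\nu u+\mathcal B(t,u)\geq-\frac{4\nu^2}{\rho}\,(t^2+r).
\]
\end{lemma}

For $Y\in\dR^S$ and $p\in\Delta(S)$, set
\[
\xi_s(Y)=\psi(Y_s)+\ep\sum_{s'\neq s}\big(Y_s+Y_{s'}-\chi(Y_{s'}-Y_s)\big),
\qquad w(p)=\min_{Y\in K}\la p,\xi(Y)\ra .
\]
The concave function $\psi$ will create a surplus of order $\theta t^2$
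whenever a transition changes the continuation payoff by $t$. The term in
$\chi$ smooths the value just enough for this surplus to absorb the randomness
of the actions, up to an error of order $\theta r$ per unit of time.

We denote by $\psi(Y)$ the vector $(\psi(Y_s))_{s\in S}$. For $Y\in K$,
\begin{equation}\label{close}
|\xi(Y)-\psi(Y)|_\infty\leq4\ep d\leq\tfrac12 .
\end{equation}
Hence $\xi(Y)\in[-2,2]^S$. Since $\psi(t)\leq t$, we also have
$w\leq\vn+4\ep d$.

From now on we fix $p\in\Delta(S)$ and a vector $Y\in K$ which achieves the
minimum in the definition of $w(p)$. We set $\xi=\xi(Y)$. Condition (a) of
Definition \ref{def:super} holds, and it remains to find $y$ for which (b)
holds.

\subsection{Step 2: the effect of one transition}

Let $q$ be the gradient at $Y$ of the map $Y'\mapsto\la p,\xi(Y')\ra$. Since
$|\chi'|\leq1$, it can be written
\begin{equation}\label{q}
q=\tilde p+z,\qquad\mbox{with }\ \tilde p_s=(1-\theta Y_s)p_s,\quad
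z\in\dR^S_+,\quad |z|_1\leq2\ep d .
\end{equation}
In particular $q\in\dR_+^S$ and $\frac12\leq|q|_1\leq2$.

Given $Y'\in K$, write $t_{ss'}=Y_{s'}-Y_s$ and
$u_{ss'}=Y'_{s'}-Y'_s-t_{ss'}$. The inequality
$\la p,\xi(Y')\ra\geq\la p,\xi(Y)\ra$ and the concavity of $\psi$ imply
\begin{equation}\label{foc}
\la q,Y'-Y\ra\geq\ep\sum_{s\neq s'}p_s\,\mathcal B(t_{ss'},u_{ss'})\geq0,
\end{equation}
where the sum runs over ordered pairs. Thus $V(q)=\la q,Y\ra$.

Fix a pair of actions $(a,b)$, which we omit from the notation for the moment,
and define
\[
\Gamma_s=\sum_{s'\neq s}R(s,s')\,t_{ss'}^2,\qquad
\nu_{ss'}=\frac h\ep(1-\theta Y_s)R(s,s')\quad(s\neq s').
\]
Since $h/\ep=\theta\rho/72$, $1-\theta Y_s\in[\frac12,\frac32]$ and
$R(s,s')\leq2$, one has
\begin{equation}\label{nu}
0\leq\nu_{ss'}\leq\frac{\theta\rho}{24}\quad\mbox{and}\quad
\frac{4\ep\nu_{ss'}^2}{\rho}\leq\frac{\theta h}{4}R(s,s').
\end{equation}
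We use first \eqref{taylor}, \eqref{q} and $h\leq\ep$, next \eqref{foc}, and
last Lemma \ref{lem:chi} with \eqref{nu}. For every $Y'\in K$, this gives
\begin{align*}
\la q,P_hY'\ra
&\geq\la q,Y'\ra+h\la\tilde p,RY'\ra-Ch\ep d\\
&\geq V(q)+h\la\tilde p,RY\ra
+\ep\sum_{s\neq s'}p_s\big(\nu_{ss'}u_{ss'}+\mathcal B(t_{ss'},u_{ss'})\big)
-Ch\ep d\\
&\geq V(q)+h\la\tilde p,RY\ra
-\frac{\theta h}{4}\big(\la p,\Gamma\ra+2r\big)-Ch\ep d .
\end{align*}
On the other hand,
$\psi(Y_{s'})-\psi(Y_s)=(1-\theta Y_s)t_{ss'}-\frac\theta2t_{ss'}^2$, so that
\[
\la\tilde p,RY\ra=\la p,R\psi(Y)\ra+\frac\theta2\la p,\Gamma\ra .
\]
Taking the minimum over $Y'\in K$, we conclude that, for all $(a,b)$,
\begin{equation}\label{key}
V\big(\tP_h(a,b)q\big)\geq V(q)
+h\Big\la p,\;R(a,b)\psi(Y)+\frac\theta4\Gamma(a,b)\Big\ra
-Ch(\theta r+\ep d).
\end{equation}

\subsection{Step 3: $w$ is a supersolution}

Let $y$ achieve the minimum in \eqref{dpp}, for the function $\vn$ and the
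belief $q/|q|_1$. Player 1 may choose the same action $a$ in all states. By
homogeneity, for every $a\in A$,
\[
V(q)\geq\lambda\la q,g(\cdot,a,y)\ra
+(1-\lambda)\sum_by(b)V\big(\tP_h(a,b)q\big).
\]
Since $V(q)=\la q,Y\ra$ and $\lambda/(1-\lambda)=rh+O(h^2)$, this yields
\begin{align*}
\sum_by(b)V\big(\tP_h(a,b)q\big)-V(q)
&\leq\frac{\lambda}{1-\lambda}\la q,Y-g(\cdot,a,y)\ra\\
&\leq rh\la p,\xi-g(\cdot,a,y)\ra+Ch(\theta r+\ep d).
\end{align*}
In the last line we used that $|q-p|_1$ and $|\xi-Y|_\infty$ are
$O(\theta+\ep d)$. We now average \eqref{key} with respect to $y$, and replace
$\psi(Y)$ with $\xi$ by means of \eqref{close}. With
$\Gamma(a,y)=\sum_by(b)\Gamma(a,b)$, we obtain
\begin{equation}\label{almost}
\Big\la p,\;f_a+\frac\theta4\Gamma(a,y)\Big\ra\leq C(\theta r+\ep d).
\end{equation}
Finally, $\psi$ is $\frac32$-Lipschitz on $[-1,1]$ and exit rates are at most
2. By the Cauchy-Schwarz inequality,
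$\big(R(a,y)\psi(Y)\big)^2\leq\frac92\Gamma(a,y)$ in each coordinate. As
$f_a=R(a,y)\psi(Y)+O(r+\ep d)$, it follows that
\[
f_a^2\leq9\,\Gamma(a,y)+C(r+\ep d).
\]
Combined with \eqref{almost}, this gives
$\la p,f_a+\frac\theta{36}f_a^2\ra\leq C(\theta r+\ep d)$. This is condition
(b), and Proposition \ref{prop:reg} is proved.

\subsection{Step 4: conclusion}

Definition \ref{def:super} does not involve the frequency of play. We may thus
apply Proposition \ref{prop:reg} at one frequency $n_1$, and Proposition
\ref{prop:verif} at another frequency $n_2$. This gives
\begin{equation}\label{two}
\tilde v_{n_2,r}\leq\tilde v_{n_1,r}
+C\Big(\theta+\frac{d}{\theta n_1r^{3/2}}+\frac{\log(d/r)}{\theta n_2r}\Big),
\end{equation}
provided that $0<\theta\leq\frac12$ and $\theta n_1\sqrt r\geq576\,d$.

To prove \textbf{B1}, let $\theta=\sqrt{d/(nr^{3/2})}$. If $\theta>1/576$, the
bound holds for a large enough $C$, because all values lie in $[-1,1]$.
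Otherwise $\theta n\sqrt r=d/(\theta r)\geq576\,d$. We then take $n_1=n$ in
\eqref{two}, and let $n_2\to\infty$.

To prove \textbf{B2}, let $\theta=\sqrt{\log(d/r)/(nr)}$. For the same reason,
we may assume that $\theta\leq\frac12$. We take $n_2=n$ in \eqref{two}, and
let $n_1\to\infty$. \qed

\begin{remark}{\rm
Inequality \eqref{two} shows that $(\vn)_n$ is a Cauchy sequence for the
uniform norm. The existence of the limit value with endogenous transitions can
therefore be obtained without viscosity solutions.}
\end{remark}

\appendix
\section{Technical results}

\subsection{Proof of Lemma \ref{lem:votes}}

We first find the law of $(1-2\beta)X_k$, conditionally on $\beta$, on
$(\zeta_l)_{l<k}$ and on the first clock up to time $kh$. These data determine
$\phi_k$, and the votes $X_{k-m},X_{k-2m},\dots$

If there is no reset during the stages $k,\dots,k+m-1$, then $X_k=0$.
Otherwise, let $l$ be the stage of the last such reset. The password
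$\phi_{k+m}=\zeta_l+\beta$ is uniform, so it differs from $\phi_k$ with
probability $1-1/D$. Given $l$ and $\zeta_l$, stage $l$ contributes $1-2\beta$
to the difference $N_k(\phi_{k+m})-N_k(\phi_{k+m}-1)$. The other stages
contribute a sum $U$ of $m-1$ independent variables, each equal to $+1$ with
probability $1/D$, to $-1$ with probability $1/D$, and to 0 otherwise.

As $U$ is symmetric, $(1-2\beta)X_k$ is distributed as $\sgn(1+U)$ with
probability $(1-e^{-\tau})(1-1/D)$, and is 0 otherwise. This law does not
depend on the conditioning. For each $o$, the variables $(1-2\beta)X_{o+jm}$,
$0\leq j<J$, are therefore i.i.d. They take values in $\{-1,0,1\}$, and are
nonzero with probability at most $\tau$. Let $\omega$ be their mean.

By symmetry, $\E[\sgn(1+U)]=\prob(U\in\{0,1\})$. Given that $U$ has $j$
nonzero terms, this probability is
$2^{-j}\binom{j}{\lfloor j/2\rfloor}\geq1/(2\sqrt{j+1})$. The expected number
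of nonzero terms is at most $2m/D\leq1+2n\sqrt r/D$. By Jensen's inequality,
\[
\omega\geq\frac\tau4\cdot\frac{1}{2\sqrt{2+2n\sqrt r/D}}
\geq\frac{\tau}{16}\min\Big\{1,\sqrt{\frac{D}{n\sqrt r}}\Big\}.
\]
Since $J\tau\geq1/r$ and $r\leq1$, we deduce that
\begin{equation}\label{signal}
\sqrt r\,J\omega\geq\frac1{16}\min\Big\{1,\sqrt{\frac{D}{nr^{3/2}}}\Big\}.
\end{equation}

Choose $\kappa=\frac12\min\{\sqrt r,1/(J\omega)\}$, and let
$\varphi=\E[\exp(\mathrm i\kappa(1-2\beta)X_k)]$. Since the sine is odd,
$\Theta=\operatorname{Im}(\varphi^J)$. One has
$\operatorname{Re}\varphi\geq1-\tau\kappa^2/2\geq\frac12$ and
$\operatorname{Im}\varphi=\omega\sin\kappa$. It follows that
\[
|\varphi|^J\geq1-\frac{J\tau\kappa^2}{2}\geq\frac34
\quad\mbox{and}\quad
\frac{\omega\kappa}{2}\leq\arg\varphi\leq2\omega\kappa\leq\frac1J .
\]
As $\sin x\geq x/2$ on $[0,1]$, we get
\[
\Theta\geq\frac{J\omega\kappa}{8}=\frac1{16}\min\{\sqrt r\,J\omega,\,1\},
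\]
and \eqref{signal} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:chi}}

Let $\Lambda=|t|+\rho\leq3$. On the interval $[t-\Lambda,t+\Lambda]$, one has
$\chi''\geq\rho/(4\Lambda^2)$. For $|u|\leq\Lambda$, this gives
$\mathcal B(t,u)\geq\rho u^2/(8\Lambda^2)$, and hence
\[
\nu u+\mathcal B(t,u)\geq-\frac{2\nu^2\Lambda^2}{\rho}
\geq-\frac{4\nu^2}{\rho}(t^2+r).
\]
For $|u|>\Lambda$, we use that $\mathcal B(t,\cdot)$ is convex and vanishes at
0. This yields $\mathcal B(t,u)\geq\rho|u|/(8\Lambda)\geq\nu|u|$, so that
$\nu u+\mathcal B(t,u)\geq0$. \qed

\end{document}
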